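\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\CP}{CP}

\begin{document}
\begin{frontmatter}

\title{A Local-to-Global Principle for Sparse Multivariate Extremes, with Applications to Learning and Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dependence structure of multivariate extremes is called sparse when the angular measure charges only a few faces, of low dimension. Sparsity is sought in the hope that it reduces one large statistical problem to many small ones. We prove that it does. Consider two max-stable laws in dimension $d$ whose tail dependence is carried by a graph of degree less than $q$. Their squared Hellinger distance is at most $Cq^5$ times the sum of the squared Hellinger distances between $d$ of their margins, each of dimension at most $q^2$. The constant is universal, and the angular measures are otherwise arbitrary. It follows that a local composite likelihood has efficiency bounded below, uniformly in the dimension and in the model. A one-sided form of the inequality gives a linear program that assembles arbitrary low-dimensional estimates into a max-stable law which is accurate in total variation, without knowledge of the faces. In particular, sparse asymmetric logistic models with unknown faces and unknown margins are learned in polynomial time at the minimax rate $\sqrt{d/n}$, up to logarithms. No lower bound on the face masses is needed.
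\end{abstract}

\begin{keyword}
Multivariate Extremes \sep Dimensionality Reduction \sep Hellinger Distance \sep Composite Likelihood \sep Anomaly Detection
\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{Context: what a sparse representation is for}

The joint extremes of $d$ risks are described by a max-stable distribution $G$, or equivalently by an angular measure on the unit sphere. For large $d$ this object is hard to fit, since the density of $G$ is a sum over all partitions of the coordinates. \citet{GSC} proposed to look for sparsity. Their algorithm, DAMEX, estimates the mass of each face of the sphere, and so finds the groups of variables that can be large together. They intend it as the first stage of a programme, in which these groups would then serve to carry low-dimensional methods to high dimension. They leave the second stage open.

The search for the groups has been developed by \citet{CSS}, \citet{SWT}, \citet{MW} and, in growing dimension, \citet{BF}. High-dimensional guarantees also exist for empirical tail dependence functions \citep{BCEV}, for extremal graphs \citep{ELV} and for factor models with pure variables \citep{BB}. These results concern coefficients and supports. The joint law is usually fitted through small margins, by composite likelihood (\citealp{PRS}; see arXiv:2612.07526 for a version based on the cliques of a graph). For max-stable laws, the resulting loss has been assessed mainly by simulation \citep{CHG,HSZ}. We know of no general result that says how much of a sparse max-stable law is captured by its small margins.

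Short-range dependence alone gives no such result. Let $\sigma_j$, $j\in\mathbb{Z}/d\mathbb{Z}$, be independent random signs. The vector $(\sigma_j\sigma_{j+1})_j$ has the same proper margins as $(\sigma_j)_j$, yet the product of its coordinates is always one. Positive results are known for Bayesian networks \citep{DP} and, under regularity conditions, for Markov random fields \citep{DDF}. They are the closest precedents to our main inequality. However, they rest on conditional independence, and for max-stable laws with a positive continuous density conditional independence implies independence \citep{PS}.

\medskip
\noindent\textbf{Main contributions.} Suppose that each variable can be extreme together with fewer than $q$ others.
\begin{enumerate}
\item Theorem~\ref{thm:main} determines the Hellinger distance between two such laws from their local margins, up to factors polynomial in $q$ and free of $d$. It needs no densities and no weak dependence. Corollary~\ref{cor:eff} deduces a dimension-free efficiency bound for composite likelihood.
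\item Theorem~\ref{thm:glue} supplies the second stage of the programme. Any estimates of the small margins, even incompatible ones, can be assembled by linear programming into an accurate $d$-dimensional model. The faces need not be identified first.
\item Theorem~\ref{thm:log} treats the asymmetric logistic family, which is the simulation benchmark of \citet{GSC}. From ranks alone and in polynomial time, the whole copula is learned in total variation at the minimax rate, up to logarithms.
\end{enumerate}
Exhaustive search over all $d$-dimensional models is a classical way to reach such rates \citep{Birge}, but its cost is exponential in $d$.

\subsection{Application to Anomaly Detection}

When many variables are monitored, a normal record may contain several unrelated extreme events at once. The false alarm rate of a score then depends on the whole joint law. A bound in total variation controls this rate for all scores simultaneously. Theorem~\ref{thm:main} also shows that local likelihood ratios detect a change in the dependence structure almost as quickly as the Neyman--Pearson test.

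\medskip
Section~\ref{sec:frame} sets out the framework. Section~\ref{sec:ineq} proves the main inequality. Section~\ref{sec:learn} gives the algorithm and its use in anomaly detection, and Section~\ref{sec:ex} works out examples. Some technical proofs are in the Appendix.

\section{Framework and Problem Statement}\label{sec:frame}

\subsection{Notations}

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. Maxima $x\vee y$ and inequalities between vectors are taken coordinate by coordinate, and $x_J=(x_j)_{j\in J}$. For a signed measure $m$, $\|m\|$ is the total mass of $|m|$. For $m\ge0$, we put $\|\varphi\|_m=(\int\varphi^2\,\ud m)^{1/2}$. The Hellinger distance is defined by $h^2(P,Q)=\int(\sqrt{\ud P}-\sqrt{\ud Q})^2$. It satisfies $h^2\le\|P-Q\|\le2h$ and does not increase under Markov kernels. The affinity $1-h^2/2$ is multiplicative over products. The letters $c,C$ denote positive constants, universal unless stated otherwise.

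\subsection{Background on max-stable laws}

An \emph{exponent measure} is a measure $\mu$ on $[0,\infty)^d\setminus\{0\}$ such that $\mu(tA)=t^{-1}\mu(A)$ for $t>0$ and $\mu(y_j>1)<\infty$ for all $j$. It is \emph{standard on $J$} if $\mu(y_j>1)=1$ for all $j\in J$, and \emph{standard} if this holds with $J=[d]$. Let $\eta$ be a Poisson process with intensity $\mu$. The law $G_\mu$ of its coordinatewise maximum $X=\bigvee\eta$ is max-stable, with
\[
G_\mu([0,x])=\exp\{-\mu([0,x]^c)\}.
\]
Every max-stable law with unit Fr\'echet margins arises from a standard $\mu$ \citep{Resnick}. We use three elementary facts. First, $tX\sim G_{t\mu}$. Second, the maximum of independent vectors with laws $G_\mu$ and $G_{\mu'}$ has law $G_{\mu+\mu'}$. Third, $1/X_j$ is a unit exponential variable when $\mu$ is standard.

If $X$ has law $P$, then $P^J$ denotes the law of $X_J$. For $u\ge1$, $P^{J,u}$ denotes the law of $X_J\vee u$, in which values below the threshold $u$ are censored.

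\subsection{Sparsity and the statistical problem}

A nonempty set $\alpha\subset[d]$ is a \emph{charged face} of $\mu$ if $\mu$ gives positive mass to the cone $\mathcal{C}_\alpha=\{y: y_j>0\Leftrightarrow j\in\alpha\}$.

Let $\Gamma$ be a graph on $[d]$. Write $N(j)$ for the set formed by $j$ and its neighbours, and $N(B)=\bigcup_{j\in B}N(j)$. We assume throughout that
\[
|N(j)|\le q\qquad\text{for all } j.
\]
Call $\mu$, or $G_\mu$, \emph{$\Gamma$-sparse} if all its charged faces are cliques of $\Gamma$. By homogeneity, this means that the tail correlation $\chi_{jl}=\mu(y_j>1,y_l>1)$ vanishes for $l\notin N(j)$.

This is a coordinatewise form of the two hypotheses of \citet{GSC}, namely few faces and small faces. If each variable lies in at most $K$ charged faces, each of size at most $s$, one may take $q=1+K(s-1)$.

\medskip
\noindent\textbf{Problem statement.} The \emph{local blocks} are the balls of radius two,
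\[
J_j=N(N(j)),\qquad |J_j|\le q^2 .
\]
We wish to bound $h(G,G')$ in terms of the margins on these blocks. We then wish to estimate $G$ through margins of bounded dimension when $\Gamma$ is unknown.

\section{Comparing sparse laws through their margins}\label{sec:ineq}

We join $G$ to $G'$ by a path and split the velocity of the path into $d$ local terms. Lemma~\ref{lem:dec} expresses each term through a local margin. Lemma~\ref{lem:ins} compares the result with the full law, and Lemma~\ref{lem:var} adds up the terms.

\subsection{A path between two max-stable laws}

Let $\mu,\mu'$ be standard, and put $\nu=\mu'-\mu$ and $\mu_t=(1-t)\mu+t\mu'$. Write $G$, $G'$ and $G_t$ for the corresponding laws. For bounded measurable $f$ and $X\sim G_t$, set
\[
D_tf=\E\int\big[f(X\vee y)-f(X)\big]\,\nu(\ud y).
\]
Only points $y\not\le X$ contribute, and $\E[1/X_j]=1$. So $D_t$ is a finite signed measure, with
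\begin{equation}\label{eq:crude}
\|D_t\|\le2\sum_j|\nu|(y_j>1)\le4d .
\end{equation}
For $f=\one_{[0,z]}$ with $z>0$ we have $D_tf=-G_t([0,z])\,\nu([0,z]^c)$, which is the derivative of $G_t([0,z])$ in $t$. These sets determine finite signed measures on $(0,\infty)^d$. Hence
\begin{equation}\label{eq:path}
G_t-G=\int_0^tD_r\,\ud r .
\end{equation}
This is a case of the perturbation formula for Poisson processes \citep[Chapter 19]{LP}.

Sorting the points $y$ by the first coordinate at which they exceed $X$ gives $D_tf=\sum_jL_j(\nu;f)$, where
\begin{equation}\label{eq:Lj}
L_j(\xi;f)=\E\int\big[f(X\vee y)-f(X)\big]\one\{y_j>X_j,\ y_l\le X_l\ \forall l<j\}\,\xi(\ud y).
\end{equation}
This term is linear in $\xi$, and it depends only on the restriction of $\xi$ to $\{y_j>0\}$.

\subsection{Preliminaries: from a censored margin to its exponent measure}

Fix $J\subset[d]$ and a vector $x$ with $x_J>0$. The set $S=[x_J,\infty)$ is a commutative semigroup under $\vee$, with unit $x_J$. Let $m*m'$ be the image of $m\otimes m'$ under $\vee$. With this product, the finite signed measures on $S$ form a commutative Banach algebra. Its unit is the Dirac mass $\iota$ at $x_J$. For $a\ge0$, let
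\[
\exp(a)=\sum_{p\ge0}a^{*p}/p!,\qquad \CP(a)=e^{-\|a\|}\exp(a).
\]
Thus $\CP(a)$ is a compound Poisson law. Recovering $a$ from it by power series is known as decompounding \citep{BG}. We need a version adapted to the Hellinger distance.

\begin{lemma}\label{lem:dec}
Let $a,a'$ be positive measures on $S\setminus\{x_J\}$ of mass at most $1/4$. Put $K=\CP(a)$, $K'=\CP(a')$ and $h=h(K,K')$. Then $\|a'-a\|\le4\|K'-K\|$. Moreover, for every bounded measurable $\varphi$,
\[
\int|\varphi|\,\ud|a'-a|\le4h\|\varphi\|_{\exp(2a)}+\min\big(9h\|\varphi\|_{a+a'},\ 66h^2\|\varphi\|_\infty\big).
\]
\end{lemma}

\begin{proof}
The inverse $K^{-1}=e^{\|a\|}\exp(-a)$ satisfies $|K^{-1}|\le e^{2\|a\|}K\le2K$. Let $\beta=a'-a-(\|a'\|-\|a\|)\iota$. Then $\|\beta\|\le1/2$ and $K'=K*\exp(\beta)$. Put
\[
\gamma=\exp(\beta)-\iota=(K'-K)*K^{-1}.
\]
We have $\|\gamma-\beta\|\le\|\beta\|^2\le\|\beta\|/2$, so that $\|\beta\|\le2\|\gamma\|\le4\|K'-K\|\le8h$. This proves the first claim, and it gives $\|\gamma-\beta\|\le64h^2$.

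Let $\kappa,\kappa'$ be densities of $K,K'$. The identity
\[
\kappa'-\kappa=2\sqrt\kappa\,(\sqrt{\kappa'}-\sqrt\kappa)+(\sqrt{\kappa'}-\sqrt\kappa)^2
\]
shows that $K'-K=sK+R$, for a function $s$ with $\|s\|_K\le2h$ and a measure $R$ with $\|R\|=h^2$. Hence $\beta=\sigma+\rho$, where $\sigma=(sK)*K^{-1}$ and $\|\rho\|\le66h^2$. By the Cauchy--Schwarz inequality,
\[
\int|\varphi|\,\ud|\sigma|\le2\iint|\varphi(v\vee v')|\,|s(v)|\,K(\ud v)K(\ud v')\le4h\|\varphi\|_{K*K},
\]
and $K*K\le\exp(2a)$.

Finally, $|a'-a|$ is bounded both by $|\sigma|+|\rho|$ and by $a+a'$. So it is at most $|\sigma|+\rho_0$, with $\rho_0=|\rho|\wedge(a+a')$. The integral $\int|\varphi|\,\ud\rho_0$ is bounded both by $\|\rho\|^{1/2}\|\varphi\|_{a+a'}$ and by $\|\rho\|\,\|\varphi\|_\infty$.
\end{proof}

Homogeneity allows us to use this lemma at every $x$, however small. For $\xi$ standard on $J$, let $m_x^\xi$ be the image under $y\mapsto x_J\vee y_J$ of the restriction of $\xi$ to $\{y_J\not\le x_J\}$. Its mass is at most $\sum_{l\in J}1/x_l$. For $u\ge1$, put
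\begin{equation}\label{eq:tau}
\tau(x)=\Big(4u\sum_{l\in J}(1+1/x_l)\Big)^{-1}.
\end{equation}
Then $\|\tau(x)m^\xi_x\|\le1/4$. Also, $\CP(\tau(x)m_x^\xi)$ is the law of $x_J\vee\tau(x)Z_J$ for $Z\sim G_\xi$. Since $u\tau(x)\le x_l$ for $l\in J$, this vector is a function of $Z_J\vee u$. Therefore, for $\xi,\xi'$ standard on $J$,
\begin{equation}\label{eq:contract}
h\big(\CP(\tau(x)m_x^\xi),\CP(\tau(x)m_x^{\xi'})\big)\le h\big(G_\xi^{J,u},G_{\xi'}^{J,u}\big),
\end{equation}
and the same holds in total variation.

\subsection{Inserting points in a neighbourhood}

In this subsection and the next, $\lambda$ is standard and $\Gamma$-sparse, $\eta$ is a Poisson process with intensity $\lambda$, and $X=\bigvee\eta$.

For $J\subset[d]$, let $\eta^J$ consist of the points of $\eta$ with $y_J\ne0$, and let $\cF_J$ be the $\sigma$-field that it generates. Then $X=Y\vee Y'$, where $Y=\bigvee\eta^J$, and $Y'$ is independent of $\cF_J$ and vanishes on $J$. In particular $Y_J=X_J$.

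Fix $j\in B\subset[d]$, take $J=N(B)$, and set
\[
A(x)=\{v\ge x_J:\ v_j>x_j,\ v_l=x_l\ \text{for } l\in J\setminus B\},\qquad
\pi_x=\exp\big(4\tau(x)m_x^\lambda\big).
\]
The next lemma says that raising the coordinates in $B$ according to $\pi_x$ produces a measure dominated by the original law. Its proof uses the points that attain the maximum, as in \citet{DE}.

\begin{lemma}\label{lem:ins}
For every measurable $g\ge0$,
\[
\E\Big[\frac1{\tau(Y)}\int_{A(Y)}g(v,Y_{J^c})\,\pi_Y(\ud v)\Big]\le4e^2\,\E g(Y).
\]
\end{lemma}

\begin{proof}
Call a finite family of points \emph{essential for $x$} if two conditions hold. Each point strictly exceeds, in some coordinate of $B$, both $x$ and all the other points of the family. One of the points does so in coordinate $j$. Define
\[
Z_i(x)=\frac1{i!}\int g(x\vee y^1\vee\dots\vee y^i)\,\one\{y^1,\dots,y^i\text{ essential for }x\}\,\lambda^{\otimes i}(\ud y).
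\]

Consider points $y^1,\dots,y^p$, each exceeding $x$ somewhere in $J$, such that $v=x_J\vee y^1_J\vee\dots\vee y^p_J$ lies in $A(x)$. Each of them exceeds $x$ in a coordinate of $B$. By sparsity it therefore vanishes outside $J=N(B)$, up to a $\lambda$-null set. So $(v,x_{J^c})=x\vee y^1\vee\dots\vee y^p$.

The one-dimensional margins of $\lambda$ have no atom in $(0,\infty)$, so ties form a null set. The points that attain the maximum in the raised coordinates thus form an essential subfamily, which has the same maximum with $x$. A union bound over subfamilies gives
\[
\int_{A(x)}g(v,x_{J^c})\,(m_x^\lambda)^{*p}(\ud v)\le\sum_{i=1}^p\frac{p!}{(p-i)!}\,Z_i(x)\,\|m_x^\lambda\|^{p-i}.
\]
Multiply by $(4\tau(x))^p/p!$ and sum over $p$. Since $4\tau(x)\|m^\lambda_x\|\le1$ and $4\tau(x)\le1/|J|$,
\begin{equation}\label{eq:Zi}
\frac1{\tau(x)}\int_{A(x)}g(v,x_{J^c})\,\pi_x(\ud v)\le4e\sum_{i\ge1}|J|^{1-i}Z_i(x).
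\end{equation}

By the multivariate Mecke equation \citep[Chapter 4]{LP}, $\E Z_i(Y)=\E[g(Y)M_i]$. Here $M_i$ counts the $i$-element subsets of $\eta^J$ that are essential for the maximum of the remaining points. Every point of such a subset is the unique maximizer of $\eta^J$ in some coordinate of $B$, and the subset contains the maximizer in coordinate $j$. Hence $M_i\le\binom{|B|-1}{i-1}$, and
\[
\sum_i|J|^{1-i}M_i\le(1+1/|J|)^{|B|-1}\le e .
\]
Take expectations in \eqref{eq:Zi} at $x=Y$ to conclude.
\end{proof}

\subsection{Bounding the local terms}

Put $v_J(f)=\Var(\E[f(X)\mid\cF_J])$, and define $L_j$ by \eqref{eq:Lj} with $X\sim G_\lambda$.

\begin{proposition}\label{prop:site}
Let $j\in B$, $J=N(B)$ and $u\ge1$. Let $\xi,\xi'$ be standard on $J$. Suppose that $(\xi+\xi')$-almost every $y$ with $y_j>0$ vanishes outside $B$. Put $h_0=h(G_\xi^{J,u},G_{\xi'}^{J,u})$, and let $f$ be bounded and measurable.
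\begin{enumerate}
\item[(i)] If $\lambda=(1-t)\xi+t\xi'$ with $0<t\le1/2$, then
\[
|L_j(\xi'-\xi;f)|\le Ch_0\sqrt{u|J|\,v_J(f)/t}.
\]
\item[(ii)] If $\lambda=\xi$, then
\[
|L_j(\xi'-\xi;f)|\le Ch_0\sqrt{u|J|\,v_J(f)}+Ch_0^2\,u|J|\,\|f\|_\infty .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $g(x)=\E f(x\vee Y')-\E f(X)$, so that $\E g(Y)^2=v_J(f)$. The indicator in \eqref{eq:Lj} depends on $X$ only through $X_B=Y_B$. After integrating out $Y'$, we may therefore replace $(f,X)$ by $(g,Y)$ in \eqref{eq:Lj}.

Given $Y=x$, the integrand is a function of $v=x_J\vee y_J$. Its absolute value is at most $|\varphi_x(v)|$, where
\[
\varphi_x(v)=[g(v,x_{J^c})-g(x)]\,\one_{A(x)}(v).
\]
So the inner integral is at most $\tau(x)^{-1}\int|\varphi_x|\,\ud|a'-a|$ in absolute value, with $a=\tau(x)m^\xi_x$ and $a'=\tau(x)m_x^{\xi'}$.

Apply Lemma~\ref{lem:dec} and \eqref{eq:contract}. In both cases $\xi\le2\lambda$, so $\exp(2a)\le\pi_x$. In case (i) we also have $a+a'\le\tau(x)m_x^\lambda/t\le\pi_x/t$. Write $T=\E[\tau(Y)^{-1}\|\varphi_Y\|_{\pi_Y}]$. We obtain the bounds
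\[
\text{(i)}\ \ 13\,h_0\,t^{-1/2}\,T,\qquad
\text{(ii)}\ \ 4h_0T+132\,h_0^2\,\|f\|_\infty\,\E[\tau(Y)^{-1}].
\]

The variables $1/Y_l$, $l\in J$, are unit exponential. Hence $\E[\tau(Y)^{-1}]=8u|J|$ and $\E[\tau(Y)^{-1}/Y_j]\le12u|J|$. To reach $A(x)$, one of the inserted points must exceed $x_j$, so $\pi_x(A(x))\le4e\tau(x)/x_j$. It follows that
\[
\|\varphi_x\|_{\pi_x}\le\Big(\int_{A(x)}g(v,x_{J^c})^2\,\pi_x(\ud v)\Big)^{1/2}+|g(x)|\Big(\frac{4e\tau(x)}{x_j}\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:ins} applied to $g^2$,
\[
T\le\big(8u|J|\cdot4e^2\,v_J(f)\big)^{1/2}+\big(48e\,u|J|\,v_J(f)\big)^{1/2}.
\]
Both claims follow.
\end{proof}

The last ingredient is a form of the variance drop inequality \citep[see][]{MB}.

\begin{lemma}\label{lem:var}
Let $J^{(i)}\subset[d]$ be finitely many sets with weights $p_i\ge0$. Suppose that $\sum_ip_i\one\{J^{(i)}\cap\alpha\ne\emptyset\}\le M$ for every charged face $\alpha$ of $\lambda$. Then $\sum_ip_i\,v_{J^{(i)}}(f)\le M\Var f(X)$ for all $f\in L^2(G_\lambda)$.
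\end{lemma}

\begin{proof}
The restrictions of $\eta$ to the charged cones are independent. Let $f(X)=\sum_{\mathcal A}f_{\mathcal A}$ be the corresponding orthogonal (Hoeffding) decomposition, indexed by the sets $\mathcal A$ of charged faces. Then $v_J(f)$ is the sum of $\E f_{\mathcal A}^2$ over the nonempty $\mathcal A$ all of whose members meet $J$. Each nonempty $\mathcal A$ receives total weight at most $M$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $G,G'$ be $\Gamma$-sparse max-stable laws with unit Fr\'echet margins, and put $\Sigma=\sum_{j=1}^dh^2(G^{J_j},G'^{J_j})$. Then, with a universal constant $C$,
\begin{equation}\label{eq:main}
2\big(1-e^{-\Sigma/(2q^5)}\big)\ \le\ h^2(G,G')\ \le\ Cq^5\,\Sigma .
\end{equation}
Moreover, for every threshold $u\ge1$,
\begin{equation}\label{eq:mainu}
h^2(G,G')\le Cq^5\,u\sum_{j=1}^dh^2\big(G^{J_j,u},G'^{J_j,u}\big).
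\end{equation}
\end{theorem}

\begin{proof}
Let $\Sigma_u$ be the sum in \eqref{eq:mainu}. Apply Proposition~\ref{prop:site}(i) with $\lambda=\mu_t$ and $B=N(j)$, exchanging the roles of $\mu$ and $\mu'$ when $t>1/2$. A clique $\alpha$ meets $J_j$ only if $j\in N(N(\alpha))$, so Lemma~\ref{lem:var} holds with unit weights and $M=q^3$. Summing over $j$ with the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:speed}
|D_tf|\le\omega(t)\,\|f\|_{G_t},\qquad \omega(t)=C\Big(\frac{q^5u\Sigma_u}{\min(t,1-t)}\Big)^{1/2}.
\end{equation}

Take a finite Borel partition $(A_i)$ and $\zeta>0$. By \eqref{eq:path}, $p_i(t)=G_t(A_i)$ is absolutely continuous, with derivative $\dot p_i=D_t\one_{A_i}$ almost everywhere. Choosing $f=\sum_i\one_{A_i}\dot p_i/(p_i+\zeta)$ in \eqref{eq:speed} yields $\sum_i\dot p_i^2/(p_i+\zeta)\le\omega(t)^2$. So the vector $(\sqrt{p_i+\zeta})_i$ moves at Euclidean speed at most $\omega(t)/2$. Let $\zeta\to0$ and take the supremum over partitions. This gives $h(G,G')\le\frac12\int_0^1\omega(t)\,\ud t$, which is \eqref{eq:mainu}. The upper bound in \eqref{eq:main} follows because $\Sigma_1\le\Sigma$.

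For the lower bound, colour $[d]$ greedily with $q^5$ colours, so that distinct vertices at distance at most five have different colours. Some colour class $I$ satisfies $\sum_{j\in I}h^2(G^{J_j},G'^{J_j})\ge\Sigma/q^5$. No clique meets two of the blocks $J_j$, $j\in I$, so these blocks are independent under both laws. Hence
\begin{equation}\label{eq:colour}
1-\tfrac12h^2(G,G')\le\prod_{j\in I}\big(1-\tfrac12h^2(G^{J_j},G'^{J_j})\big)\le e^{-\Sigma/(2q^5)} .
\end{equation}
\end{proof}

Now let $(G_\theta)$ be a parametric family of $\Gamma$-sparse laws with unit Fr\'echet margins. Suppose that it is differentiable in quadratic mean at an interior point $\theta$, with invertible Fisher information $\mathsf I$. The margins $G_\theta^{J_j}$ are then differentiable in quadratic mean as well \citep{LY}, with scores $S_j$. The composite likelihood on the local blocks has sensitivity matrix $\mathsf H=\sum_j\Var S_j$ and variability matrix $\mathsf V=\Var\sum_jS_j$. Under the usual regularity conditions, its maximizer has asymptotic covariance $\mathsf H^{-1}\mathsf V\mathsf H^{-1}$.

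\begin{corollary}\label{cor:eff}
For every such family, $\mathsf H^{-1}\mathsf V\mathsf H^{-1}\preceq Cq^8\,\mathsf I^{-1}$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:main} to $G_\theta$ and $G_{\theta+tz}$, divide by $t^2$ and let $t\to0$. This gives $\mathsf I\preceq Cq^5\mathsf H$. For $f=\sum_jz^\top S_j$, Lemma~\ref{lem:var} gives
\[
\E f^2=\sum_j\E\big[z^\top S_j\,\E(f\mid\cF_{J_j})\big]\le(z^\top\mathsf Hz)^{1/2}(q^3\,\E f^2)^{1/2}.
\]
So $\mathsf V\preceq q^3\mathsf H$, and the two matrix inequalities give the claim.
\end{proof}

\subsection{Relaxing the sparsity assumption}

The following extensions are proved in the Appendix. The first assumes no sparsity at all. The second assumes only that the faces are small.

\begin{proposition}\label{prop:ext}
Let $G,G'$ be any max-stable laws with unit Fr\'echet margins.
\begin{enumerate}
\item[(i)] Let $J_j^+$ be the ball of radius four around $j$ in $\Gamma$. Then
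\[
h^2(G,G')\le Cq^{10}\sum_jh^2\big(G^{J_j^+},G'^{J_j^+}\big)+Cq^{14}\sum_j\sum_{l\notin N(j)}(\chi_{jl}+\chi'_{jl}).
\]
\item[(ii)] If all charged faces of both laws have size at most $s$, then
\[
\|G-G'\|\le64\,s\,2^s\sum_{1\le|J|\le s}\|G^J-G'^J\| .
\]
\end{enumerate}
\end{proposition}

\begin{remark}(\textsc{Spatial models})
Consider Brown--Resnick processes \citep{KSH} observed at $d$ sites of $\mathbb Z^2$, with variograms bounded below by a fixed multiple of a positive power of the distance. Their tail correlations decay exponentially in that power. Join the sites that lie within a suitable polylogarithmic distance of each other. Part (i) then bounds $h^2(G,G')$ through blocks of polylogarithmic size, with a polylogarithmic factor and a remainder smaller than any prescribed power of $1/d$.
\end{remark}

\section{Application to Learning and Anomaly Detection}\label{sec:learn}

\subsection{Sparse models built from a dictionary}

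From now on the graph is unknown. A \emph{dictionary} $\cD$ is a finite nonempty list of exponent measures $\omega$. Each carries a label $\alpha(\omega)\subset[d]$ of size at least two, and is concentrated on vectors that vanish outside $\alpha(\omega)$. For example, one may discretize a parametric family and place a copy of it on every small face.

For $\cE\subset\cD$, put $\cE_j=\{\omega\in\cE:j\in\alpha(\omega)\}$. Call $\cE$ a \emph{$J$-profile} if $\cE=\bigcup_{j\in J}\cE_j$ and, for all $j\in J$,
\begin{equation}\label{eq:profile}
\sum_{\omega\in\cE_j}(|\alpha(\omega)|-1)\le q-1,\qquad\sum_{\omega\in\cE_j}\omega(y_j>1)\le1 .
\end{equation}
Let $\mu_\cE$ be $\sum_{\omega\in\cE}\omega$, completed by mass on the axes $j\in J$ so as to be standard on $J$. Let $G_\cE$ be the associated law. There are at most $(1+|\cD|)^{q|J|}$ $J$-profiles. A $\{j\}$-profile is called a \emph{star at $j$}. The laws given by the $[d]$-profiles form the model $\mathcal G(\cD,q)$.

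\subsection{Algorithm: assembling local estimates}

Choosing one star at each $j$, in a compatible way, is a combinatorial problem. We replace it by a linear relaxation of the kind used for graphical models \citep{WJ}. No rounding is needed, because an average of exponent measures is again an exponent measure.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\begin{algorithm}\label{algo}\mbox{}\\
\textbf{Input:} $\cD$, $q$, $u\ge1$, and a probability measure $\widetilde P^J$ on $[u,\infty)^J$ for each $J$ with $1\le|J|\le2q^2$.
\begin{enumerate}
\item Give each star $\cS$ at $j$ the cost
\[
\max_{J\ni j,\ |J|\le2q^2}\ \min\big\{h(G_\cE^{J,u},\widetilde P^J):\ \cE\text{ is a $J$-profile with }\cE_j=\cS\big\},
\]
where $\min\emptyset=\infty$.
\item Find the least cost $r$ at which the following linear system is feasible. The unknowns are numbers $z_\omega$ and, for each $j$, a probability vector $p_j$ on the stars at $j$ of cost at most $r$. The constraints are
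\[
\sum_{\cS\ni\omega}p_j(\cS)=z_\omega\qquad\text{for all }\omega\in\cD,\ j\in\alpha(\omega).
\]
\end{enumerate}
\textbf{Output:} $\widehat G=G_{\hat\mu}$, where $\hat\mu$ is $\sum_\omega z_\omega\,\omega$, completed by mass on the axes so as to be standard.
\end{algorithm}
\end{minipage}}
\end{center}

Any low-dimensional method may provide the input. For definiteness we use the following known result \citep{Birge,BaB}. Given a finite family $\mathcal Q$ of laws and $n$ independent observations from any law $P$, pairwise tests select $\widetilde P\in\mathcal Q$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:birge}
h^2(\widetilde P,P)\le C\Big(\min_{Q\in\mathcal Q}h^2(Q,P)+\frac{\log(e|\mathcal Q|/\delta)}n\Big).
\end{equation}

\begin{theorem}\label{thm:glue}
Let $G\in\mathcal G(\cD,q)$.
\begin{enumerate}
\item[(i)] If $h(\widetilde P^J,G^{J,u})\le r_0$ whenever $|J|\le2q^2$, then
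\[
\|\widehat G-G\|\le C\varepsilon\log(e+d/\varepsilon),\qquad\text{where }\varepsilon=r_0\sqrt{q^5ud}.
\]
\item[(ii)] Suppose that $n$ independent observations are drawn from a law $P$ on $(0,\infty)^d$. Let $1\le k\le n$ and $u=n/k$, and select each $\widetilde P^J$ among the laws $G_\cE^{J,u}$ as in \eqref{eq:birge}. Then, with probability at least $1-\delta$,
\[
\|\widehat G-G\|\le C\sqrt{q^5d}\,\log(dn)\Big(\sqrt{\frac{q^3\log(d|\cD|/\delta)}k}+b\Big),
\]
where $b^2=u\max_{|J|\le2q^2}h^2(P^{J,u},G^{J,u})$.
\end{enumerate}
\end{theorem}

As usual, $k$ is the effective sample size and $b$ is the bias at the threshold $n/k$. The bias involves only margins of bounded dimension. For max-stable data from the model, one takes $k=n$ and has $b=0$.

\begin{proof}
(i) Let $G=G_\mu$ come from the profile $\cE^*$. Let $\Gamma$ join two indices when they lie in a common label of $\cE^*$. By \eqref{eq:profile}, $|N(j)|\le q$.

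The stars $\cE^*_j$ have cost at most $r_0$, and they give a feasible solution in Step~2. So every star $\cS$ with $p_j(\cS)>0$ has cost at most $r_0$. For such a star, put
\[
B(j,\cS)=N(j)\cup\bigcup_{\omega\in\cS}\alpha(\omega),\qquad J(j,\cS)=N(B(j,\cS)).
\]
The set $J=J(j,\cS)$ has at most $2q^2$ elements. Hence some $J$-profile $\cE$ has $\cE_j=\cS$ and $h(G_\cE^{J,u},G^{J,u})\le2r_0$.

On $\{y_j>0\}$ we have $\mu_\cE=\mu_\cS$, and the linear constraints give $\hat\mu=\sum_\cS p_j(\cS)\mu_\cS$. Consider the path from $\mu$ to $\mu'=\hat\mu$, and let $\|f\|_\infty\le1$. Proposition~\ref{prop:site}(ii), with $\lambda=\xi=\mu$ and $\xi'=\mu_\cE$, gives
\begin{equation}\label{eq:D0}
|D_0f|\le Cr_0q\sqrt u\sum_{j,\cS}p_j(\cS)\sqrt{v_{J(j,\cS)}(f)}+Cr_0^2q^2ud .
\end{equation}

For each index $l$, the constraints and \eqref{eq:profile} imply
\[
\sum_{j,\cS}p_j(\cS)\,\one\{l\in B(j,\cS)\}\le q+\sum_{\omega:\,l\in\alpha(\omega)}z_\omega(|\alpha(\omega)|-1)\le2q .
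\]
A clique $\alpha$ meets $J(j,\cS)$ only if $N(\alpha)$ meets $B(j,\cS)$, and $|N(\alpha)|\le q^2$. So Lemma~\ref{lem:var} applies with $M=2q^3$. By the Cauchy--Schwarz inequality, the sum in \eqref{eq:D0} is at most $\sqrt{2q^3d}$. We may assume that $\varepsilon\le1$, and then $\|D_0\|\le C\varepsilon$.

The measure $\hat\mu$ need not be sparse, so we control the rest of the path by scaling. Let $X'\sim\widehat G$ and $f_t(x)=\E f((1-t)x\vee tX')$. Substitute $y=(1-t)y'$ in the definition of $D_t$. Homogeneity gives $D_tf=(1-t)^{-1}D_0f_t$. By \eqref{eq:crude} and \eqref{eq:path},
\[
\|\widehat G-G\|\le\int_0^1\min\Big(\frac{C\varepsilon}{1-t},\,4d\Big)\ud t\le C\varepsilon\log(e+d/\varepsilon).
\]

(ii) There are at most $d^{2q^2}$ sets $J$, each with at most $(1+|\cD|)^{2q^3}$ candidates. By \eqref{eq:birge}, a union bound and the triangle inequality, the hypothesis of (i) holds with probability at least $1-\delta$ for
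\[
r_0^2=C\big(b^2/u+q^3\log(d|\cD|/\delta)/n\big).
\]
Then $\varepsilon\ge c\sqrt{d/n}$, so that $\log(e+d/\varepsilon)\le C\log(dn)$.
\end{proof}

\begin{remark}(\textsc{Complexity})\label{rk:cost}
Count as one operation the evaluation of a likelihood ratio, or the drawing of a sample point, in dimension at most $2q^2$. The Hellinger distances in Step~1 are needed only to within $1/n$, since such an error adds $O(1/n)$ to $r_0$. Their squares are means of bounded functions under mixtures of two candidates, so polynomially many Monte Carlo draws suffice. For fixed $q$, the procedure in (ii) therefore runs in time polynomial in $n$, $d$ and $|\cD|$. The degree of the polynomial grows with $q$, and we make no claim of practical speed.
\end{remark}

\subsection{Consequences for anomaly detection}

\noindent\textbf{Calibration.} Maxima over a horizon $T$ have law $G_{T\mu}$, and total variation is invariant under scaling. Hence
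\[
|G_{T\hat\mu}(A)-G_{T\mu}(A)|\le\tfrac12\|\widehat G-G\|
\]
for all $T>0$ and all Borel alarm regions $A$. This includes regions chosen from the training data, such as the level sets of the DAMEX score. Their false alarm rates can thus be set by simulation from $\widehat G$, which is a maximum of independent low-dimensional vectors.

\medskip
\noindent\textbf{Power.} Let $G$ and $G'$ be $\Gamma$-sparse laws describing a normal and an abnormal regime, with $h=h(G,G')\le1$. Given $n$ observations, the two error probabilities of any test add up to at least $\frac12(1-h^2/2)^{2n}\ge\frac12e^{-2nh^2}$. Now consider the likelihood ratio test that uses only the blocks $J_j$, $j\in I$, of \eqref{eq:colour}. By \eqref{eq:colour} and Theorem~\ref{thm:main}, its errors add up to at most $\exp(-cnh^2/q^{10})$. So this local test attains the optimal error exponent up to a factor that does not depend on $d$.

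\section{Examples}\label{sec:ex}

\subsection{The asymmetric logistic model with unknown faces and margins}

Fix $q\ge2$ and $w_0\in(0,1/2]$. Let $\mathcal L_d$ consist of the laws \citep{Tawn}
\begin{equation}\label{eq:log}
G([0,x])=\exp\Big\{-\sum_{\alpha\in\mathcal A}\Big(\sum_{j\in\alpha}(\theta_{\alpha j}/x_j)^{1/w_\alpha}\Big)^{w_\alpha}\Big\}.
\end{equation}
Here $\mathcal A$ is any family of nonempty sets with $\sum_{\alpha\ni j}(|\alpha|-1)\le q-1$ for all $j$. The parameters satisfy $\theta_{\alpha j}\ge0$, $\sum_{\alpha\ni j}\theta_{\alpha j}=1$ and $w_\alpha\in[w_0,1-w_0]$. Faces may overlap or be nested, and their masses may be arbitrarily small.

\begin{theorem}\label{thm:log}
Suppose that $n\ge4$ independent observations have unknown continuous margins and the copula of an unknown $G\in\mathcal L_d$. There is a rank-based estimator $\widehat G$, computable in time polynomial in $n$ and $d$ in the sense of Remark~\ref{rk:cost}, such that
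\[
\sup_{G\in\mathcal L_d}\E\|\widehat G-G\|\le C(q,w_0)\sqrt{\frac dn}\,\log^2(dn).
\]
Conversely, even if the margins are known, every estimator has worst-case risk at least $c\min(1,\sqrt{d/n})$.
\end{theorem}

The estimator is Algorithm~\ref{algo}, run on a grid of parameters with inputs selected by rank tests. The proof is in the Appendix.

\begin{remark}(\textsc{The full likelihood remains hard})
Index the coordinates by the edges of a cubic graph. In \eqref{eq:log}, take one face for each vertex, formed by its three edges, with $\theta_{\alpha j}=1/2$ and $w_\alpha=1/10$. Then $q=5$.

The density at $(t,\dots,t)$, $t\ge1$, is a sum over the $2^d$ ways of assigning each edge to an endpoint. A vertex that receives $i\ge1$ edges contributes a factor between $ct^{-i-1}$ and $Ct^{-i-1}$. Any other vertex contributes a factor between $c$ and $1$. So the log-density is $-(d+v)\log t+O(d)$, uniformly in $t$, where $v\ge d/3$ is the size of a minimum vertex cover.

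Approximating $v$ within some factor larger than one is NP-hard \citep{CC}. For a large fixed $t$, it is therefore NP-hard to approximate the log-likelihood to within $d$. A link between max-linear models and set covering was noted by \citet{WS}.
\end{remark}

\subsection{Blocks of radius one do not suffice}

One might expect the margins on the faces, or on the sets $N(j)$, to be enough in Theorem~\ref{thm:main}. They are not, even when all faces have size at most two.

\begin{proposition}\label{prop:sharp}
Let $\Gamma$ be the path $3-1-2-4$. For $0<a\le1/2$ there are $\Gamma$-sparse laws with $h^2(G,G')\ge ca^2$ and $h^2(G^J,G'^J)\le Ca^{5/2}$ whenever $|J|\le3$.
\end{proposition}

In the construction, given in the Appendix, a weak face $\{1,2\}$ is hidden by chance coincidences of other extreme events. Coordinates $3$ and $4$ are both needed to recognize these coincidences.

\section{Conclusion}

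The local margins of a sparse max-stable law carry a share of its statistical information that does not decrease with the dimension. Estimates of these margins can also be assembled in polynomial time into a valid and accurate joint model. In this sense a sparse representation does reduce multivariate extreme value analysis to low dimension.

Several questions remain. The powers of $q$ have not been optimized, and we do not know whether the exponent in the running time can be made independent of $q$. Our guarantee for threshold exceedances assumes standardized margins, while our rank-based guarantee assumes a max-stable copula. It would be useful to combine the two.

\appendix
\section{Technical proofs}

\subsection{A truncation bound}

\begin{lemma}\label{lem:trunc}
Let $\mu=\sum_i\mu_i$ be standard, where the $\mu_i$ are finitely many exponent measures. Form $\tilde\mu$ by projecting each $\mu_i$ on a set $A_i$ of coordinates, and then placing the lost mass $\kappa_l=\sum_{i:\,l\notin A_i}\mu_i(y_l>1)$ on axis $l$. Then $\|G_\mu^J-G_{\tilde\mu}^J\|\le4\sum_{l\in J}\kappa_l$ for all $J$.
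\end{lemma}

\begin{proof}
Build both vectors from the same Poisson processes, with independent ones for the new axis masses. Coordinate $l$ of either vector is the maximum of a shared Fr\'echet variable of scale $1-\kappa_l$ and an independent one of scale $\kappa_l$. The latter is the larger with probability $\kappa_l$. So the two coordinates differ with probability at most $2\kappa_l$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ext}}

(i) Let $\mu_i$ be the restriction of $\mu$ to the points whose first maximal coordinate is $i$, and take $A_i=N(i)$ in Lemma~\ref{lem:trunc}. Since $\mu_i(y_l>1)\le\chi_{il}$, we have $\kappa_l\le\sum_{i\notin N(l)}\chi_{il}$. Do the same for $\mu'$.

The resulting laws $\tilde G,\tilde G'$ are sparse for the graph that joins vertices at distance at most two in $\Gamma$. Its neighbourhoods have size at most $q^2$, and its local blocks are the $J_j^+$. By Theorem~\ref{thm:main}, the triangle inequality and Lemma~\ref{lem:trunc},
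\[
h^2(\tilde G,\tilde G')\le Cq^{10}\sum_j\Big(h^2(G^{J_j^+},G'^{J_j^+})+\sum_{l\in J_j^+}(\kappa_l+\kappa'_l)\Big).
\]
Each $l$ lies in at most $q^4$ blocks. Apply Lemma~\ref{lem:trunc} with $J=[d]$, and the triangle inequality, to return to $G$ and $G'$.

(ii) Let $y^A$ be $y$ with its coordinates outside $A$ set to zero. By M\"obius inversion,
\[
f(x\vee y)-f(x)=\sum_J\sum_{A\subset J}(-1)^{|J\setminus A|}\big[f(x\vee y^A)-f(x)\big].
\]
The inner sum is zero if $y$ vanishes at some index of $J$. So only sets with $|J|\le s$ contribute to $D_tf$.

Let $\|f\|_\infty\le1$, and use \eqref{eq:tau} on a nonempty set $A$ with $u=1$. By Lemma~\ref{lem:dec}, the $\nu$-integral of the bracket is at most
\[
2\|m_x^{\mu'}-m_x^\mu\|\le8\tau(x)^{-1}\|G^A-G'^A\|
\]
in absolute value. Its expectation under $G_t$ is at most $64s\|G^J-G'^J\|$. Sum over $A$ and $J$, and use \eqref{eq:path}. \qed

\subsection{A rank test}

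The next lemma is a finite-sample form of the classical linearization of rank statistics \citep[see][]{GGR}. Write $\bar v=\min(v,1-v)$. Call a positive $C^2$ copula density $g$ on $(0,1)^p$ \emph{$L$-regular} if, for all $j,l$,
\[
|\partial_j\log g(v)|\le L/\bar v_j,\qquad|\partial_j\partial_l\log g(v)|\le L/(\bar v_j\bar v_l).
\]

\begin{lemma}\label{lem:rank}
Let $g,g'$ be $L$-regular and $n\ge2$. There is a test between them, based on the ranks of $2n$ observations, with the following property. If $\Lambda\ge\log n$ and $h^2(g,g')\ge C\Lambda\log(n)/n$, then both error probabilities are at most $Ce^{-\Lambda}$. Here $C$ depends only on $p$ and $L$.
\end{lemma}

\begin{proof}
Constants in this proof depend on $p$ and $L$. Put
\[
\psi=\frac{g'-g}{g'+g}=\tanh\Big(\frac12\log\frac{g'}g\Big),\qquad\Delta=\int\frac{(g'-g)^2}{g'+g}\ge h^2(g,g'),
\]
and set $\psi=0$ on the boundary of the cube. Then $\int\psi\,(g'-g)=\int\psi^2(g+g')=\Delta$. Also $|\partial_j\psi|\le C/\bar v_j$ and $|\partial_j\partial_l\psi|\le C/(\bar v_j\bar v_l)$.

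Let $U_1,\dots,U_{2n}$ be the observations on the uniform scale. Let $H_j$ be the empirical distribution function of coordinate $j$ in the second half of the sample, and put $H(v)=(H_j(v_j))_j$. The statistic $T=n^{-1}\sum_{i\le n}\psi(H(U_i))$ depends only on the ranks. The test chooses the density under which the mean of $\psi$ is closer to $T$.

By symmetry, suppose that $g$ is the true density, and put $\ell=\Lambda\log(n)/n$. It suffices to show that, with probability at least $1-Ce^{-\Lambda}$,
\begin{equation}\label{eq:rank}
\Big|T-\int\psi g\Big|\le C(\sqrt{\Delta\ell}+\ell).
\end{equation}

\emph{Linearization.} Let $\zeta=C_1\Lambda/n$ with $C_1$ large. We may assume that $\zeta<1/2$, since otherwise \eqref{eq:rank} is trivial. Apply Bernstein's inequality at the points $i/n$ and use monotonicity. With probability at least $1-Ce^{-\Lambda}$,
\[
|H_j(t)-t|\le C\sqrt{\Lambda\bar t/n}\le\bar t/2\qquad\text{for all $j$ and all }t\in[\zeta,1-\zeta].
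\]
Put $\Omega=[\zeta,1-\zeta]^p$ and $R=\psi\circ H-\psi$. On the above event, Taylor's formula shows that on $\Omega$ both $R^2$ and $|R-\sum_j(H_j(v_j)-v_j)\partial_j\psi|$ are at most $C(\Lambda/n)\sum_j1/\bar v_j$.

The margins of $g$ are uniform, so $\int_\Omega g/\bar v_j\le C\log n$ and $\int_{\Omega^c}g\le2p\zeta$. Hence
\[
\int R^2g\le C\ell,\qquad\Big|\int Rg-\sum_jM_j\Big|\le C\ell,\qquad M_j=\int_\Omega(H_j(v_j)-v_j)\,g\,\partial_j\psi .
\]
Given the second half of the sample, $T$ is an average of independent bounded variables with second moment at most $C(\Delta+\ell)$. By Bernstein's inequality, $T-\int\psi g-\sum_jM_j$ obeys the bound in \eqref{eq:rank}.

\emph{The linear term.} Let $U$ be uniform and $Z(t)=\one\{U\le t\}-t$, so that $\E Z(t)^2\le\bar t$. Then $M_j$ is an average of $n$ independent copies of the centred variable $\Xi=\int_\Omega Z(v_j)\,g\,\partial_j\psi$, and $|\Xi|\le C\log n$.

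Let $\phi(t)$ be the integral of $\psi g$ over the section $\Omega\cap\{v_j=t\}$. It vanishes outside $[\zeta,1-\zeta]$, and it satisfies $|\phi|\le1$ and $\int\phi^2\le\Delta$. Integration by parts gives
\[
\Xi=\big[\phi Z\big]_\zeta^{1-\zeta}-\phi(U)+\int\phi-\int_\Omega Z(v_j)\,\psi\,\partial_jg .
\]
By the Minkowski and Cauchy--Schwarz inequalities,
\[
(\E\Xi^2)^{1/2}\le2\sqrt\zeta+\sqrt\Delta+L\int_\Omega|\psi|\,\bar v_j^{-1/2}g\le C\big(\sqrt\zeta+\sqrt{\Delta\log n}\big).
\]
Bernstein's inequality now gives $|M_j|\le C(\sqrt{\Delta\ell}+\ell)$ with probability at least $1-2e^{-\Lambda}$. This proves \eqref{eq:rank}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

In the first three steps, constants depend on $q$ and $w_0$.

\medskip
\emph{Step 1: the dictionary.} Put $\zeta=1/(dn^2)$. Let $\cD$ consist of the logistic terms of \eqref{eq:log} with $2\le|\alpha|\le q$, with $w_\alpha\in(w_0+\zeta\mathbb N)\cap[w_0,1-w_0]$, and with each $\theta_{\alpha j}$ equal to $0$ or to a power of $e^{-\zeta}$ in $[\zeta,1]$. Then $|\cD|\le(dn)^C$.

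Given $G\in\mathcal L_d$, round the parameters of its terms with $|\alpha|\ge2$ down to this grid, and complete on the axes. This yields $G^*\in\mathcal G(\cD,q)$. We claim that $\|G-G^*\|\le Cd\zeta$.

The weights that are rounded to zero are at most $e\zeta$. By Lemma~\ref{lem:trunc}, removing them costs at most $Cd\zeta$.

For the other changes, note that a logistic term $\omega$ is the image of $r^{-2}\ud r\otimes P_W$ under $(r,W)\mapsto rW$. Here $P_W$ is the law of the vector $W_j=\theta_jE_j^{-w}/\E[E_j^{-w}]$, with independent unit exponential variables $E_j$. So
\[
|\omega-\omega'|(y_j>1)\le\int v_j\,|P_W-P_{W'}|(\ud v).
\]
Consider the log-density of the nonzero coordinates of $W$. Its derivatives in $w$ and in $\log\theta_l$ are bounded by $C\sum_l(1+E_l)(1+|\log E_l|)$. The product of this bound with $W_j$ has bounded mean, because $w\le1-w_0$. Hence rounding gives $|\omega-\omega'|(y_j>1)\le C\zeta$. The axis masses also change by at most $C\zeta$. The claim now follows from \eqref{eq:crude} and \eqref{eq:path}.

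Samples of size $n$ from $G$ and $G^*$ are thus within $C/n$ in total variation. So we may assume that $G=G^*$.

\medskip
\emph{Step 2: regularity.} Let $\cE$ be a $J$-profile with $|J|\le2q^2$. The margin $G_\cE^J$ has distribution function $e^{-V}$, where $V$ is a sum of logistic terms. Its density is $e^{-V}Z$, with $Z=\sum_\pi\prod_{A\in\pi}(-\partial_AV)>0$ and $\pi$ ranging over the partitions of $J$.

Each $-\partial_AV$ is a nonnegative combination of functions
\[
\Big(\sum_lt_l\Big)^{w-|A|}\prod_{l\in A}\frac{t_l}{x_l},\qquad t_l=(\theta_l/x_l)^{1/w}.
\]
In the variables $s_j=\log x_j$, the first and second derivatives of such a function are bounded by $C$ times the function. This property passes to sums and to products of boundedly many factors. So $\log Z$ has bounded first and second derivatives in $s$. Likewise $|\partial_{s_j}V|$ and $|\partial_{s_j}\partial_{s_l}V|$ are at most $C/x_j$.

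On the uniform scale $v=e^{-1/x}$, we have $(1+1/x)|s'(v)|\le C/\bar v$ and $(1+1/x)|s''(v)|\le C/\bar v^2$. The same bounds apply to the one-dimensional densities. So the copula density of $G^J_\cE$ is $L$-regular, with $L=L(q,w_0)$.

\medskip
\emph{Step 3: the estimator.} For each $J$, run the test of Lemma~\ref{lem:rank} between all pairs of distinct candidates $G_\cE^J$, using two halves of size $\lfloor n/2\rfloor$. As in \citet{Birge}, define the radius of a candidate as its largest Hellinger distance to a candidate that beats it, or zero if there is none. Select a candidate of smallest radius.

Take $\Lambda=C\log(dn)$. By a union bound, with probability at least $1-1/n$ all the true margins have radius at most $r_0=C\log(dn)/\sqrt n$. Of two distinct candidates, one beats the other. So each selected law is within $r_0$ of the true margin.

Censor the selected laws at $u=1$ and run Algorithm~\ref{algo}. Theorem~\ref{thm:glue}(i) gives the stated upper bound. The means used in the tests are needed only to within $1/n$, so Remark~\ref{rk:cost} applies.

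\medskip
\emph{Step 4: the lower bound.} Let $Q_t$ be the bivariate law with exponent measure $t\omega+(1-t)\omega_0$. Here $\omega$ is the standard logistic measure with $w=1/2$, and $\omega_0$ is the standard measure on the axes.

The censoring of $Q_t$ at $1$ is a function of the Poisson process on $([0,1]^2)^c$. The Hellinger distance between two Poisson processes is at most that between their intensities. So \eqref{eq:mainu} gives $h(Q_t,Q_{t'})\le C|t-t'|$ for $t,t'\in[1/3,2/3]$.

Take $m=\lfloor d/2\rfloor$ independent pairs, each with $t\in\{1/3,\ 1/3+c/\sqrt n\}$, and one further independent coordinate if $d$ is odd. These $2^m$ laws belong to $\mathcal L_d$. For small $c$, Assouad's lemma \citep[Chapter 2]{Tsy} shows that any estimator of the $m$ parameters gets at least $m/4$ of them wrong on average, under one of these laws.

Suppose that two of the laws differ on $i$ pairs. They differ in the same direction on at least $i/2$ pairs. Count how many of these pairs fall in $[0,1]^2$. The count is binomial, with success probability $e^{-2+(2-\sqrt2)t}$. Comparing the two binomial laws shows that the total variation distance is at least
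\[
c\min(1,\sqrt{i/n})\ge c\,(i/m)\min(1,\sqrt{m/n}).
\]
Replacing an estimator by the nearest of the $2^m$ laws at most doubles its error. The lower bound follows. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $\mu$ give marginal mass $1-a$ to the diagonal of each of the faces $\{1,3\}$ and $\{2,4\}$, and mass $a$ to each axis. Fix a measure $\omega$ on the face $\{1,2\}$, standard on $\{1,2\}$, with a bounded angular density supported in $1/2\le y_1/y_2\le2$. Form $\mu'$ by adding $a^2\omega$ to $\mu$ and removing mass $a^2$ from each of the axes $1$ and $2$.

The event $\{X_1>1,X_2>1,X_3\le1,X_4\le1\}$ has probability $e^{-2}(1-e^{-a})^2$ under $G$. Under $G'$ its probability is larger by $e^{-2-2a}(e^{a^2\chi}-1)$, where $\chi=\omega(y_1>1,y_2>1)\ge1/2$. Hence $h^2(G,G')\ge ca^2$.

The margins on $\{1,3,4\}$ and on $\{2,3,4\}$ are the same under both laws. By symmetry it remains to treat $J=\{1,2,3\}$. Remove the common components that involve coordinate $3$. This shows that $h(G^J,G'^J)\le h(Q,Q')$, where $Q$ is the bivariate law with axis masses $(a,1)$, and $Q'$ has axis masses $(a-a^2,1-a^2)$ together with $a^2\omega$.

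Differentiating the two distribution functions gives
\[
\frac{\ud Q'}{\ud Q}(x)=e^{a^2c_0/x_2}\big[(1-ac_1)(1-a^2c_2)+ac_3\big]=:e^{a^2c_0/x_2}(1+R).
\]
Here the $c_i$ are nonnegative functions of $x$. With $F=\{x_2\le2x_1\}$, they satisfy $c_0,c_2\le1$, $c_1\le\one_F$ and $c_3\le C(x_1\wedge x_2)\one_F$.

We have $Q(F)\le2a$ and $Q(x_1\wedge x_2>t)\le a/t^2$. Therefore
\[
\int(\sqrt{1+R}-1)^2\,\ud Q\le\int|R|^{3/2}\,\ud Q\le Ca^{5/2}.
\]
The squared $L^2(Q)$ distance between $\sqrt{\ud Q'/\ud Q}$ and $\sqrt{1+R}$ is at most $\int a^4x_2^{-2}\,\ud Q'=2a^4$. So $h^2(Q,Q')\le Ca^{5/2}$. \qed

\end{document}
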